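# AN INERTIAL VISCOSITY ALGORITHM WITH NON-MONOTONIC STEP SIZES FOR WEAK MINTY EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Cho and Yao proved strong convergence to a common solution of a pseudomonotone equilibrium problem and a fixed point problem for a $\kappa$-demicontractive mapping with $\kappa<1$. With a different algorithm, we reach the same conclusion for a larger class of problems, under demiclosedness conditions implied by their hypotheses. Pseudomonotonicity is replaced by a weak Minty inequality at the common solutions. Its constant $\rho$ need only satisfy $2\rho\sqrt{c_1c_2}<1$, where $c_1,c_2$ are the Lipschitz-type constants. For $\ell$-Lipschitz mappings with $\ell>1$, every $\kappa<(\ell+1)/(\ell-1)$ is allowed. The algorithm uses none of these constants. In infinite dimensions, both bounds are sharp for linear span methods. The algorithm has an inner loop, but with suitable parameters it reaches residual $\varepsilon$ in $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ proximal steps in total. For span methods this is optimal up to logarithms.

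**Keywords.** Equilibrium problem; Fixed point problem; Weak Minty condition; Non-monotonic step size; Strong convergence.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1] is to

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0,\quad\forall y\in C. \tag{EP}$$

Write $\mathrm{EP}(f)$ for its solution set and $\mathrm F(S)$ for the fixed point set of a mapping $S:\mathscr H\to\mathscr H$. This paper studies the problem

$$\text{find } x^*\in\Omega:=\mathrm{EP}(f)\cap\mathrm F(S). \tag{EPFPP}$$

Extragradient methods were extended to (EP) in [2] and to (EPFPP) in, e.g., [3, 4]. Tan, Cho and Yao [5, Theorems 3.1–3.3] gave inertial versions that need no Lipschitz-type constants. Their iterates converge strongly to the point $p=P_\Omega\varphi(p)$, where $\varphi$ is a contraction. They assume that $f$ is pseudomonotone, of Lipschitz type, jointly weakly continuous, and convex and subdifferentiable in its second argument. They also assume that $S$ is $\kappa$-demicontractive with $\kappa<1$ and that $I-S$ is demiclosed at zero.

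Several methods for (EP) dispense with pseudomonotonicity; see [6, 7] and the references therein. They require a Minty solution, that is, a point $q\in C$ with $f(y,q)\le0$ for all $y\in C$. On the fixed point side, Ishikawa-type iterations [8] reach $\kappa=1$ for Lipschitz mappings.

More is known for inclusions governed by the sum of a $\Lambda$-Lipschitz operator and a maximal monotone operator. Diakonikolas, Daskalakis and Jordan [9] introduced the *weak Minty condition*, which lets the Minty inequality fail by $\rho$ times the squared residual. The admissible range was enlarged to $\rho\Lambda<1/2$ in [10], to $\rho\Lambda<1-1/e$ in [11], and to $\rho\Lambda<1$ by Alacaoglu, Kim and Wright [12]. The last paper is the closest to this one. It proves residual bounds with parameters chosen from $\rho$ and $\Lambda$. The adaptive rules in [10, 13] have guarantees on smaller ranges, and the recent parameter-free methods [14, 15] concern monotone problems.

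Two obstacles separate these results from (EPFPP). First, the resolvent of a Lipschitz-type bifunction can be set-valued for every step size, so it cannot be computed by appealing to strong monotonicity (see Example 5.1). Second, the step size must exceed the unknown $\rho$, so it is not safe to reduce it whenever a test fails.

We overcome the first obstacle with a contraction estimate for a gap function, in which the constant $2\sqrt{c_1c_2}$ appears. We overcome the second with a step size rule whose increases are not summable. The results are as follows.

- Theorem 3.1 gives strong convergence to $p=P_\Omega\varphi(p)$ under Conditions (C1)–(C5) below. These allow $2\rho\sqrt{c_1c_2}<1$ and, for $\ell$-Lipschitz $S$ with $\ell>1$, $(\kappa-1)(\ell-1)<2$. The problems of [5, Theorems 3.1–3.3] fall under the case $\rho=0$, $\kappa<1$.
- Theorem 3.2 bounds the total number of proximal steps.
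- Theorem 3.3 shows that, for linear span methods, neither inequality can be relaxed to equality, and that the complexity exponent is optimal.

To our knowledge, weak Minty conditions have not been treated for general bifunctions. Covering the full range without knowing the constants also appears to be new for variational inequalities.

Section 2 collects the tools. Section 3 contains the algorithm and the three theorems. Section 4 specializes to variational inequalities, Section 5 gives examples, and Section 6 concludes.

## 2. PRELIMINARIES

Weak convergence is denoted by $\rightharpoonup$. For a convex lower semicontinuous $g:C\to\mathbb R$, put
$$\operatorname{prox}_g(x)=\arg\min_{z\in C}\{g(z)+\tfrac12\|z-x\|^2\}.$$
The point $u=\operatorname{prox}_g(x)$ satisfies $g(z)-g(u)\ge\langle x-u,z-u\rangle$ for all $z\in C$. The mapping $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in\mathrm F(S)$.

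In this section, $f(y,\cdot)$ is convex and lower semicontinuous, and $f(y,y)=0$.

**Definition 2.1.** For $y\in C$, $v\in\mathscr H$ and $a>0$, set
$$D(y)=\{u\in\mathscr H: f(y,z)\ge\langle u,z-y\rangle,\ \forall z\in C\},$$
and define $R_a(y,v)\ge0$ by
$$R_a(y,v)^2=2a\max_{z\in C}\Big\{\langle v,z-y\rangle-f(y,z)-\frac a2\|z-y\|^2\Big\}. \tag{2.1}$$

Thus $y\in\mathrm{EP}(f)$ if and only if $0\in D(y)$. If $f(x,y)=\langle Ax,y-x\rangle$, then $D=A+N_C$, where $N_C$ is the normal cone. The maximum in (2.1) is attained at $\operatorname{prox}_{f(y,\cdot)/a}(y+v/a)$, so one proximal step evaluates $R_a$.

Up to scaling, $R_a^2$ is a regularized gap function [16]. Part (i) of the next lemma is the analogue of [17, Lemma 1].

**Lemma 2.1.** *Let $y\in C$, $v\in\mathscr H$ and $a,b>0$. Then:*

(i) $R_b(y,v)\le\max\{1,\sqrt{b/a}\}\,R_a(y,v)$;

(ii) $R_a(y,v)^2\le2\|v\|^2+2aR_1(y,0)^2$ *if* $a\ge1$;

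(iii) $R_a(y,v)\le\|v-u\|$ *for every* $u\in D(y)$.

*Proof.* Let $J_a(z)$ be the expression in braces in (2.1), and put $e=z-y$.

(i) If $b\ge a$, then $J_b\le J_a$. If $t=b/a<1$, convexity gives $J_a(y+te)\ge tJ_b(z)$.

(ii) Since $\langle v,e\rangle-\frac a4\|e\|^2\le\|v\|^2/a$, we have $R_a(y,v)^2\le2\|v\|^2+2R_{a/2}(y,0)^2$. Now apply (i).

(iii) We have $J_a(z)\le\langle v-u,e\rangle-\frac a2\|e\|^2\le\|v-u\|^2/(2a)$. $\square$

**Lemma 2.2** ([18]). *Let $\Gamma_n\ge0$ satisfy $\Gamma_{n+1}\le(1-\tau_n)\Gamma_n+\tau_nb_n+e_n$ for all large $n$. Suppose that $\tau_n\in[0,1]$, $\sum\tau_n=\infty$, $\limsup b_n\le0$, $e_n\ge0$ and $\sum e_n<\infty$. Then $\Gamma_n\to0$.*

## 3. MAIN RESULTS

We impose the following assumptions on $f$.

(A1) For all $x,y\in C$, $f(x,x)=0$, $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,y)$ is upper semicontinuous in norm.

(A2) There are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
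$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

(A3) If $y_n\rightharpoonup y$, $v_n\in D(y_n)$ and $v_n\to0$, then $y\in\mathrm{EP}(f)$.

(A4) (Weak Minty condition.) There is $\rho\ge0$ such that every $q\in\Omega$ satisfies
$$\langle v,y-q\rangle\ge-\rho\|v\|^2,\quad\forall y\in C,\ v\in D(y). \tag{3.1}$$

### 3.1. The Algorithm 3.1 and its convergence analysis

The algorithm is analyzed under these conditions.

(C1) $\Omega\neq\emptyset$.

(C2) The bifunction $f$ satisfies (A1)–(A4) and $\rho L<1$, where either

- (i) $L=2\sqrt{c_1c_2}$; or
- (ii) $f(x,y)=\langle Ax,y-x\rangle$ with $A:C\to\mathscr H$ $\Lambda$-Lipschitz, and $L>0$ satisfies $\langle Ax-Ay,x-y\rangle\ge-L\|x-y\|^2$ on $C$.

(C3) $I-S$ is demiclosed at zero, and every $q\in\Omega$ satisfies
$$\|Sx-q\|^2\le\|x-q\|^2+\kappa\|x-Sx\|^2,\quad\forall x\in\mathscr H, \tag{3.2}$$
where either

- (a) $\kappa<1$; or
- (b) $\kappa\ge1$, $S$ is $\ell$-Lipschitz with $\ell>1$, and $(\kappa-1)(\ell-1)<2$.

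(C4) $\varphi:\mathscr H\to\mathscr H$ is a contraction with constant $\tau\in[0,1)$.

(C5) $\alpha_n,\beta_n\in(0,1)$ and $\varepsilon_n\ge0$ satisfy $\beta_n\to0$, $\alpha_n/\beta_n\to0$, $\varepsilon_n/\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Remark 3.1.** (1) The hypotheses of [5] on $f$ and $S$ imply (C2) and (C3). Subdifferentiability gives lower semicontinuity, and weak continuity of $f(\cdot,y)$ gives upper semicontinuity and (A3). Pseudomonotonicity gives $\langle v,q-y\rangle\le f(y,q)\le0$, which is (3.1) with $\rho=0$.

(2) Inequality (3.2) is equivalent to
$$\langle x-Sx,x-q\rangle\ge\tfrac{1-\kappa}2\|x-Sx\|^2. \tag{3.3}$$
In case (b), consider $f_S(x,y)=\langle x-Sx,y-x\rangle$ on $\mathscr H\times\mathscr H$. It satisfies (C2)(ii) with $D=I-S$, $\rho=(\kappa-1)/2$ and $L=\ell-1$. Every statement proved below for $f$ therefore applies to $f_S$.

Put $N_k=\lceil\log(k+2)\rceil\ge2$ and $\xi_k=1+1/N_k$. The following procedure numbers its trials $k=1,2,\dots$ consecutively over all calls. Neither the counter nor the step size is reset between calls.

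---

**Procedure $\mathcal P_f$**

**Initialization:** Fix $y_0\in C$ and $\lambda_1\in(0,2]$.

**Trial $k$ on input $w$:** Write $N=N_k$, $\lambda=\lambda_k$ and
$$r(y)=\frac{\lambda\,R_{N/\lambda}\big(y,(w-y)/\lambda\big)}{1+\|w\|}.$$
Let $u_0$ be the previous output if there is one and its value of $r$ is at most $k$. Otherwise let $u_0=y_0$. For $j=0,1,\dots,N^3$, compute
$$u_{j+1}=\operatorname{prox}_{(\lambda/N)f(u_j,\cdot)}\Big(u_j+\frac{w-u_j}N\Big), \tag{3.4}$$
which also yields $r(u_j)$.

*Success.* As soon as $r(u_j)\le k^{-2}$, set $\lambda_{k+1}=\min\{\xi_k\lambda_k,N_k\}$ and return $u_j$.

*Failure.* If no $j$ passes this test, set $\lambda_{k+1}=\lambda_k/\xi_k$ and run trial $k+1$ on the same input.

---

**Algorithm 3.1**

**Initialization:** Choose $x_0,x_1\in\mathscr H$. For $n\ge1$, perform the following steps.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and set $w_n=x_n+\theta_n(x_n-x_{n-1})$.

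**Step 2.** Set $y_n=\mathcal P_f(w_n)$.

**Step 3.** In case (a), set $s_n=Sw_n$. In case (b), set $s_n=\mathcal P_{f_S}(w_n)$, using a separate copy of the procedure with feasible set $\mathscr H$.

**Step 4.** Set $t_n=w_n+\beta_n(y_n-w_n)+\beta_n(s_n-w_n)$ and $x_{n+1}=\alpha_n\varphi(x_n)+(1-\alpha_n)t_n$.

---

**Remark 3.2.** The algorithm uses none of $\rho,c_1,c_2,L,\Lambda,\kappa,\ell$. It only needs to know which of (a) and (b) applies. Step 1 and the viscosity step are as in [5]. Damped resolvent steps for nonmonotone problems appear in [19, 20], and [12] computes them by an inner loop. Iteration (3.4) is the auxiliary problem iteration [21] for a regularized problem.

Below, $K$ denotes a constant that may change from line to line. It does not depend on the iteration indices or on the inputs of the procedure. Conditions (C1)–(C3) are assumed in all the lemmas.

**Lemma 3.1.** *Let $0<m<M$, $y\in C$ and $v\in\mathscr H$. Put*
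$$y^+=\operatorname{prox}_{f(y,\cdot)/M}(y+v/M),\qquad d=y^+-y,\qquad v^+=v-md.$$
*Then $M\|d\|\le R_M(y,v)$. Moreover:*

(i) *In case (C2)(i), let $\sigma=\sqrt{c_2/c_1}$ and $a=\sigma(M-m)$. If $L\le m\le a$, then*
$$R_a(y^+,v^+)\le\Big(1-\frac{m-L}M\Big)R_a(y,v).$$

(ii) *In case (C2)(ii),*
$$R_M(y^+,v^+)^2\le\Big[\Big(1-\frac{m-L}M\Big)^2+\frac{\Lambda^2}{M^2}\Big]R_M(y,v)^2.$$

*Proof.* By the proximal inequality, the convex function
$$\psi(z)=f(y,z)-f(y,y^+)-\langle v-Md,z-y^+\rangle$$
is nonnegative on $C$. For any $a>0$, define
$$E(t)=\inf_{z\in C}\Big\{\psi(z)+\frac a2\|z-y^+-td\|^2\Big\},\quad t\in\mathbb R.$$
This function is convex and nonnegative. Taking $z=y^+$ gives $E(0)=0$, and taking $z=y$ gives $E(-1)\le\psi(y)$.

We have $\langle v,z-y\rangle-f(y,z)=\psi(y)-\psi(z)+M\langle d,z-y\rangle$. Completing the square in (2.1) therefore gives
$$\frac{R_a(y,v)^2}{2a}=\frac{M^2\|d\|^2}{2a}+\psi(y)-E\Big(\frac Ma-1\Big). \tag{3.5}$$
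The choice $a=M$ proves $M\|d\|\le R_M(y,v)$.

(i) Put $t^*=(M-m)/a$. Since $a\ge m$, we have $-1<M/a-1\le t^*$. By convexity,
$$E(M/a-1)\le\max\{E(-1),E(t^*)\}\le\psi(y)+E(t^*).$$
Hence (3.5) yields
$$\frac{R_a(y,v)^2}{2a}\ge\frac{M^2\|d\|^2}{2a}-E(t^*). \tag{3.6}$$

Let $z\in C$ and $e=z-y^+$. Assumption (A2) at $(y,y^+,z)$ reads
$$f(y^+,z)+c_2\|e\|^2\ge\psi(z)+\langle v-Md,e\rangle-c_1\|d\|^2.$$
Therefore
$$\langle v^+,e\rangle-f(y^+,z)-\frac{a+2c_2}2\|e\|^2\le(M-m)\langle d,e\rangle-\frac a2\|e\|^2-\psi(z)+c_1\|d\|^2.$$
Complete the square and maximize over $z$. With $\vartheta=((M-m)^2+2c_1a)/M^2$, this gives
$$\frac{R_{a+2c_2}(y^+,v^+)^2}{2(a+2c_2)}\le\vartheta\,\frac{M^2\|d\|^2}{2a}-E(t^*). \tag{3.7}$$
Since $2c_1\sigma=2c_2/\sigma=L$, we have
$$\vartheta=\frac{(M-m)(M-m+L)}{M^2}\le1,\qquad\frac{a+2c_2}a=\frac{M-m+L}{M-m}.$$
Because $E(t^*)\ge0$, (3.6) bounds the right side of (3.7) by $\vartheta R_a(y,v)^2/(2a)$. Lemma 2.1(i) now gives
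$$R_a(y^+,v^+)^2\le R_{a+2c_2}(y^+,v^+)^2\le\frac{(M-m+L)^2}{M^2}R_a(y,v)^2.$$

(ii) Here $\psi\ge0$ means $v-Md-Ay\in N_C(y^+)$. Thus $v-Md+Ay^+-Ay\in D(y^+)$, and Lemma 2.1(iii) gives
$$R_M(y^+,v^+)^2\le\|(M-m)d-(Ay^+-Ay)\|^2\le\big[(M-m+L)^2+\Lambda^2\big]\|d\|^2.$$
The assertion follows from $M\|d\|\le R_M(y,v)$. $\square$

**Lemma 3.2.** *For every $m>L$ there is $K$ with the following property. For all $y\in C$ and $v\in\mathscr H$, there is $\hat y\in C$ such that*
$$\hat v:=v-m(\hat y-y)\in D(\hat y),\qquad\|\hat y-y\|+\|\hat v-v\|\le KR_1(y,v).$$

*Proof.* Fix a large $M$. By Lemma 3.1, there are $a>0$ and $\chi<1$ such that the map $(y,v)\mapsto(y^+,v^+)$ multiplies $R_a$ by at most $\chi$. Let $(y^j,v^j)$ be its iterates, starting from $(y,v)$. Lemmas 3.1 and 2.1(i) give
$$\|y^{j+1}-y^j\|\le R_M(y^j,v^j)/M\le K\chi^jR_1(y,v).$$
Hence $y^j\to\hat y\in C$ and $v^j=v-m(y^j-y)\to\hat v$, with the stated bound.

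For $z\in C$, (2.1) gives
$$f(y^j,z)\ge\langle v^j,z-y^j\rangle-\frac a2\|z-y^j\|^2-\frac{R_a(y^j,v^j)^2}{2a}.$$
By upper semicontinuity, $f(\hat y,z)\ge\langle\hat v,z-\hat y\rangle-\frac a2\|z-\hat y\|^2$. Replace $z$ by $\hat y+t(z-\hat y)$, use convexity, divide by $t$ and let $t\downarrow0$. This proves $\hat v\in D(\hat y)$. $\square$

**Lemma 3.3.** *The set $\Omega$ is closed and convex.*

*Proof.* Let $Q$ be the set of all $q\in\mathscr H$ that satisfy (3.1) and (3.3) for all admissible $y,v,x$. It is closed and convex, and it contains $\Omega$.

Let $q\in Q$, and choose $m>L$ with $\rho m<1$. Lemma 3.2, applied to $(y_0,m(q-y_0))$, gives $\hat v=m(q-\hat y)\in D(\hat y)$. By (3.1), $-\|\hat v\|^2/m\ge-\rho\|\hat v\|^2$. Thus $\hat v=0$ and $q=\hat y\in\mathrm{EP}(f)$.

In case (b), the same argument for $f_S$ gives $q\in\mathrm F(S)$. In case (a), this follows from (3.3) with $x=q$. Hence $\Omega=Q$. $\square$

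**Lemma 3.4.** *For any infinite sequence of inputs, every call of $\mathcal P_f$ terminates, and $\liminf_k\lambda_k\ge1/L$.*

*Proof.* The update rules ensure $\lambda_k\le N_k$ for all $k$. Fix $\bar\lambda\in(0,1/L)$. We first show that, for large $k$ and any input $w$, trial $k$ succeeds whenever $\lambda=\lambda_k\le\bar\lambda$.

Put $N=N_k$, $m=1/\lambda$ and $M=N/\lambda\ge1$. By Lemma 2.1(ii),
$$(1+\|w\|)^2r(y_0)^2\le2\|w-y_0\|^2+2N^2R_1(y_0,0)^2.$$
Thus $r(y_0)\le KN_k$, and so $r(u_0)\le k$ for large $k$.

Iteration (3.4) is the map of Lemma 3.1 applied to $(u_j,(w-u_j)/\lambda)$. Put $\delta=(1-\bar\lambda L)/2$. Then $(m-L)/M\ge2\delta/N$.

- In case (i), take $a=\sigma(N-1)/\lambda$. Then $a/M\in[\sigma/2,\sigma]$, and $a\ge m$ for large $k$.
- In case (ii), take $a=M$ and note that $\Lambda/M\le\bar\lambda\Lambda/N$.

In both cases, for large $k$, each step multiplies $R_a$ by at most $1-\delta/N$. By Lemma 2.1(i), $R_a$ and $R_M$ agree up to a constant factor. Therefore
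$$r(u_{N^3})\le Kk\,e^{-\delta N^2}\le k^{-2}$$
for large $k$, because $N\ge\log k$. This proves the assertion about success.

If a call never ended, then $\prod\xi_k=\infty$ would force $\lambda_k\to0$, and some trial of that call would succeed. Hence every call terminates.

Now fix a large $k'$ with $N_{k'}>\bar\lambda$. While $k\ge k'$ and $\lambda_k\le\bar\lambda$, the step size is multiplied by $\xi_k$ or set to $N_k$. So it eventually exceeds $\bar\lambda$. Afterwards it can decrease only from a value above $\bar\lambda$, and by a factor of at most $\xi_{k'}$. Thus $\liminf\lambda_k\ge\bar\lambda/\xi_{k'}$. Let $k'\to\infty$ and then $\bar\lambda\uparrow1/L$. $\square$

**Lemma 3.5.** *Let $q\in\Omega$. There is $\nu>0$ such that, for all large $n$,*
$$\langle w_n-y_n,w_n-q\rangle\ge\nu\|w_n-y_n\|^2-Kn^{-2}(1+\|w_n-q\|^2). \tag{3.8}$$
*For such $n$, there are also $\hat y_n\in C$ and $\hat v_n\in D(\hat y_n)$ with*
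$$\|\hat y_n-w_n\|+\|\hat v_n\|\le K\|w_n-y_n\|+Kn^{-2}(1+\|w_n\|). \tag{3.9}$$

*Proof.* Fix $\lambda_*\in(\rho,1/L)$. The $n$th call ends at a trial $k\ge n$. By Lemma 3.4, $\lambda:=\lambda_k\ge\lambda_*$ for large $n$. Drop the index $n$ from the vectors and put $v=(w-y)/\lambda$.

Since $N_k/\lambda\ge1$, the success test and Lemma 2.1(i) give $\lambda R_1(y,v)\le n^{-2}(1+\|w\|)$. Lemma 3.2 with $m=2L$ provides $\hat v\in D(\hat y)$ such that $\eta:=\|\hat y-y\|+\|\hat v-v\|$ satisfies
$$\lambda\eta\le Kn^{-2}(1+\|w\|).$$
Together with $\lambda\ge\lambda_*$, this proves (3.9).

By (3.1),
$$\begin{aligned}\langle v,y-q\rangle&=\langle\hat v,\hat y-q\rangle+\langle\hat v,y-\hat y\rangle+\langle v-\hat v,y-q\rangle\\&\ge-\rho(\|v\|+\eta)^2-\eta(\|v\|+\eta)-\eta\|y-q\|.\end{aligned}$$
Since $\langle w-y,w-q\rangle=\|w-y\|^2+\lambda\langle v,y-q\rangle$, we obtain
$$\langle w-y,w-q\rangle\ge\Big(1-\frac\rho{\lambda_*}\Big)\|w-y\|^2-\lambda\eta\big[(2\rho+1)\|v\|+(\rho+1)\eta+\|y-q\|\big].$$
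The bracket is at most $K(1+\|w-q\|+\|w-y\|)$. The subtracted term is therefore at most $Kn^{-2}(1+\|w-q\|^2+\|w-y\|^2)$. This gives (3.8) for large $n$, with $\nu=(1-\rho/\lambda_*)/2$. $\square$

We measure the error of a point $x$ by
$$\operatorname{res}(x)=\|x-Sx\|+\inf\{\|x-y\|+\|v\|:y\in C,\ v\in D(y)\}.$$
By (A3) and (C3), if $z_n\rightharpoonup z$ and $\operatorname{res}(z_n)\to0$, then $z\in\Omega$.

**Theorem 3.1.** *Under Conditions (C1)–(C5), the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to the unique point $p\in\Omega$ with $p=P_\Omega\varphi(p)$.*

*Proof.* By Lemma 3.3, $P_\Omega\varphi$ is a well-defined contraction. Its fixed point $p$ satisfies
$$\langle\varphi(p)-p,z-p\rangle\le0,\quad\forall z\in\Omega. \tag{3.10}$$
Put $\Gamma_n=\|x_n-p\|^2$ and $\Delta_n=\|w_n-y_n\|^2+\|w_n-s_n\|^2$. All estimates below are for large $n$.

**Claim 1.** There is $\nu>0$ such that
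$$\|t_n-p\|^2\le\|w_n-p\|^2-\nu\beta_n\Delta_n+n^{-2}(1+\|w_n-p\|^2).$$

After decreasing $\nu$, inequality (3.8) also holds with $s_n$ in place of $y_n$. In case (a) this is (3.3), and in case (b) it is Lemma 3.5 for $f_S$. Expanding the square gives
$$\|t_n-p\|^2\le\|w_n-p\|^2-2\beta_n(\nu-\beta_n)\Delta_n+K\beta_nn^{-2}(1+\|w_n-p\|^2).$$
The claim follows because $\beta_n\to0$.

**Claim 2.** The sequences $\{x_n\}$, $\{w_n\}$ and $\{t_n\}$ are bounded, and
$$\operatorname{res}(w_n)\le K\sqrt{\Delta_n}+Kn^{-2}. \tag{3.11}$$

The function $h(x)=(1+\|x-p\|^2)^{1/2}$ is convex and $1$-Lipschitz. Claim 1 gives $h(t_n)\le(1+n^{-2})(h(x_n)+\varepsilon_n)$. Also $h(\varphi(x_n))\le\tau h(x_n)+K$. Hence
$$\begin{aligned}h(x_{n+1})&\le(1+n^{-2})\big[(1-(1-\tau)\alpha_n)h(x_n)+K\alpha_n\big]\\&\le(1+n^{-2})\max\{h(x_n),K/(1-\tau)\}.\end{aligned}$$
Boundedness follows from $\prod(1+n^{-2})<\infty$.

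Inequality (3.9) now bounds the infimum in $\operatorname{res}(w_n)$. In case (a), $\|w_n-Sw_n\|\le\sqrt{\Delta_n}$. In case (b), let $\hat s_n$ be the point given by (3.9) for $f_S$, and use
$$\|w_n-Sw_n\|\le(1+\ell)\|w_n-\hat s_n\|+\|\hat s_n-S\hat s_n\|.$$
This proves (3.11).

**Claim 3.** $\Gamma_{n+1}\le(1-(1-\tau)\alpha_n)\Gamma_n+\alpha_nb_n+Kn^{-2}$, where
$$b_n=2\langle\varphi(p)-p,x_{n+1}-p\rangle+K\frac{\varepsilon_n}{\alpha_n}-\nu(1-\alpha_n)\frac{\beta_n}{\alpha_n}\Delta_n.$$

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity of $\|\cdot\|^2$ give
$$\begin{aligned}\Gamma_{n+1}&\le\|\alpha_n(\varphi(x_n)-\varphi(p))+(1-\alpha_n)(t_n-p)\|^2+2\alpha_n\langle\varphi(p)-p,x_{n+1}-p\rangle\\&\le\alpha_n\tau\Gamma_n+(1-\alpha_n)\|t_n-p\|^2+2\alpha_n\langle\varphi(p)-p,x_{n+1}-p\rangle.\end{aligned}$$
Now insert Claim 1 and the bound $\|w_n-p\|^2\le\Gamma_n+K\varepsilon_n$.

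**Claim 4.** $\Gamma_n\to0$.

By Claim 3 and Lemma 2.2, it suffices to show $\limsup b_n\le0$. Suppose that $b_n\ge b>0$ along a subsequence. The first two terms of $b_n$ are bounded, so $\Delta_n\le K\alpha_n/\beta_n\to0$ along it. Pass to a further subsequence with $w_n\rightharpoonup z$. By (3.11), $z\in\Omega$. Moreover,
$$x_{n+1}-w_n=\alpha_n(\varphi(x_n)-t_n)+(t_n-w_n)\to0.$$
Thus $b\le2\langle\varphi(p)-p,z-p\rangle$, which contradicts (3.10). $\square$

### 3.2. The complexity of Algorithm 3.1

**Theorem 3.2.** *Assume (C1)–(C4), and take $\alpha_n=1/(n+1)$, $\beta_n=1/\log(n+2)$ and $\varepsilon_n=1/(n+1)^2$. Then*
$$\min_{n\le T}\operatorname{res}(w_n)=O\big(\sqrt{(\log T)/T}\big),$$
*and the first $T$ iterations use $O(T\log^3T)$ proximal steps and evaluations of $S$. Hence residual $\varepsilon$ is reached after $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ such operations. The implied constants depend on the problem and the initial data.*

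*Proof.* Claims 2 and 3 give $\frac\nu2\beta_n\Delta_n\le\Gamma_n-\Gamma_{n+1}+K/n$. Summing over $T/2\le n\le T$ shows that $\Delta_n\le K(\log T)/T$ for some $n$ in this range. The first assertion follows from (3.11).

Let $k_T$ be the number of trials in the first $T$ calls of $\mathcal P_f$. The numbers $h_k=\log\xi_k$ are nonincreasing and lie in $[1/(2N_k),1/N_k]$. By Lemma 3.4, $\inf\lambda_k>0$. Consequently, the sum of $h_k$ over the failed trials $k\le k_T$ exceeds the sum over the successful ones by at most a constant. Exactly $T$ of these trials succeed, so
$$\frac{k_T}{2N_{k_T}}\le\sum_{k\le k_T}h_k\le2\sum_{k\le T}h_k+K=O(T/\log T).$$
This gives first $\log k_T=O(\log T)$ and then $k_T=O(T)$. Trial $k$ uses at most $N_k^3+2$ proximal steps. The same count applies to $\mathcal P_{f_S}$, in which each step is one evaluation of $S$. $\square$

### 3.3. Sharpness of the conditions

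Let $C=\mathscr H$ and $f(x,y)=\langle Ax,y-x\rangle$, so that $\operatorname{prox}_{tf(y,\cdot)}(u)=u-tAy$. A *span method* starts at $0$ and forms every point as a linear combination of values of $A$ and $S$ at earlier points. The coefficients are unrestricted. With zero starting points and $\varphi=0$, this class contains Algorithm 3.1 and the algorithms of [5].

The proof below uses shift operators, a standard source of lower bounds; compare [22, 23].

**Theorem 3.3.** *There are problems of this form in infinite-dimensional Hilbert spaces with the following properties.*

(i) *For any given $c_1,c_2>0$, Conditions (C1), (C3) and (A1)–(A4) hold with $2\rho\sqrt{c_1c_2}=1$, and the points of every span method stay a fixed positive distance from $\Omega$.*

(ii) *For any given $\ell>1$, Conditions (C1), (C2) and (C3)(b) hold except that $(\kappa-1)(\ell-1)=2$, and the same failure occurs.*

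(iii) *$A$ is monotone and $2$-Lipschitz, $S$ is nonexpansive, and $\Omega\ne\emptyset$. For every $t\ge1$, each point $x$ formed by a span method from at most $t$ evaluations of $A$ satisfies*
$$\operatorname{res}(x)\ge\frac1{2\sqrt{2t}\,\log_2(2t)}.$$

*Proof.* For (i) and (ii), let $\{e_i\}_{i\in\mathbb Z}$ be an orthonormal basis and let $Ue_i=e_{i+1}$. Let $V$ be the closed span of $\{e_i:i\ge0\}$.

(i) Put $L=2\sqrt{c_1c_2}$, $S=I$, $p=e_{-1}$ and $Ax=LU(x-p)=L(Ux-e_0)$. Assumption (A2) holds because
$$\langle Ax-Ay,z-y\rangle\le L\|x-y\|\|y-z\|\le c_1\|x-y\|^2+c_2\|y-z\|^2.$$
The identity $\|Ax\|=L\|x-p\|$ gives $\Omega=\{p\}$ and (A3). It also gives $\langle Ax,x-p\rangle\ge-\|Ax\|^2/L$, which is (A4) with $\rho=1/L$. Since $A(V)\subset V$, every span method stays in $V$, while $\operatorname{dist}(p,V)=1$.

(ii) Put $A=0$ and $Sx=\ell Ux+e_0$. The point $p=-\sum_{i\ge1}\ell^{-i}e_{-i}$ is fixed by $S$, and
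$$\|Sx-p\|=\ell\|x-p\|,\qquad\|x-Sx\|\ge(\ell-1)\|x-p\|.$$
Hence $\Omega=\{p\}$, $I-S$ is demiclosed at zero, and (3.2) holds with $\kappa=(\ell+1)/(\ell-1)$. Finally, $S(V)\subset V$, whereas $p$ is nonzero and orthogonal to $V$.

(iii) Let $\mathscr H$ be the orthogonal sum of blocks indexed by $j\ge1$. Block $j$ has orthonormal basis $e_0,\dots,e_d$, where $d=2^j$. On this block, let $U$ be the cyclic shift, and let $S$ delete the $e_0$-coordinate. Let $p$ have the component $(e_1+\dots+e_d)/(j\sqrt d)$ there. Then $\|p\|^2=\sum j^{-2}<\infty$.

Put $Ax=(I-U)(x-p)$. This operator is monotone and $2$-Lipschitz, and $p\in\Omega$. On block $j$,
$$Ax=(I-U)x+\frac{e_0-e_1}{j\sqrt d}.$$
Choose the least $j$ with $d>t$, so that $d\le2t$. By induction on the number of evaluations, the $j$th component of $x$ lies in the span of $e_0,\dots,e_t$. Its $e_d$-coordinate vanishes, and therefore
$$\langle Ax,e_0\rangle-\langle x-Sx,e_0\rangle=\frac1{j\sqrt d}.$$
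Since $\|Ax\|\le2\|x-y\|+\|Ay\|$ for all $y$, we conclude that
$$2\operatorname{res}(x)\ge\|Ax\|+\|x-Sx\|\ge\frac1{\sqrt{2t}\,\log_2(2t)}.\qquad\square$$

**Remark 3.3.** The results compare with earlier work as follows.

(1) Theorem 3.1 covers every problem of [5, Theorems 3.1–3.3] and selects the same limit. The choice $\varphi=0$ gives the minimum-norm solution. In addition, $f$ need only be defined on $C\times C$.

(2) The price is an inner loop with repeated trials. It uses on average $O(\log^3n)$ proximal steps per iteration, against two in [5]. By Theorem 3.3(iii), the total cost is still optimal up to logarithms among span methods.

(3) Sharpness refers to the class defined by (A1)–(A4). The bifunction in Theorem 3.3(i) is not jointly weakly continuous.

## 4. APPLICATION TO VARIATIONAL INEQUALITY PROBLEMS

For $f(x,y)=\langle Ax,y-x\rangle$, the set $\mathrm{EP}(f)$ is the solution set $\mathrm{VI}(A)$ of the variational inequality for $A$ on $C$. Step (3.4) becomes
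$$u_{j+1}=P_C\Big(u_j+\frac{w-u_j-\lambda Au_j}N\Big).$$
Case (C2)(ii) of Theorems 3.1 and 3.2 gives the following result.

**Corollary 4.1.** *Let $A:C\to\mathscr H$ be Lipschitz, with $\langle Ax-Ay,x-y\rangle\ge-L\|x-y\|^2$ on $C$ for some $L>0$. Suppose that $\Omega=\mathrm{VI}(A)\cap\mathrm F(S)\ne\emptyset$, that $D=A+N_C$ satisfies (A3) and (A4) with $\rho L<1$, and that (C3)–(C5) hold. Then Algorithm 3.1 converges in norm to $p=P_\Omega\varphi(p)$. With the parameters of Theorem 3.2, the bounds of that theorem also hold.*

**Remark 4.1.** In finite dimensions, (A3) is automatic here. One can always take for $L$ a Lipschitz constant $\Lambda$ of $A$. This gives the range $\rho\Lambda<1$ of [12], now without knowledge of $\rho$ or $\Lambda$. If the one-sided constant $L$ is smaller than $\Lambda$, the same algorithm covers a larger range.

## 5. EXAMPLES

The examples are analytic. Identify $\mathscr H=C=\mathbb R^2$ with the complex plane, and put $\omega=e^{3\pi i/4}$.

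**Example 5.1.** Let $S=I$, $0\le b\le1/8$ and
$$f(x,y)=\langle\omega x,y-x\rangle+b|x||y-x|.$$
By the triangle inequality, $f(x,z)-f(x,y)-f(y,z)\le(1+b)|x-y||y-z|$. Thus (A2) holds with $c_1=c_2=(1+b)/2$.

Here $D(y)=\{\zeta y:|\zeta-\omega|\le b\}$, so $\Omega=\{0\}$ and (A3) holds. The numbers $1/\zeta$ fill the disc with center $\bar\omega/(1-b^2)$ and radius $b/(1-b^2)$. Since $\langle\zeta y,y\rangle=\operatorname{Re}(1/\zeta)|\zeta y|^2$, (A4) holds with $\rho=(2^{-1/2}+b)/(1-b^2)$. Therefore
$$2\rho\sqrt{c_1c_2}=\frac{2^{-1/2}+b}{1-b}<1,$$
and Theorem 3.1 applies.

For each $q$, $f(y,q)\to\infty$ as $|y|\to\infty$. Hence there is no Minty solution, and $f$ is not pseudomonotone. If $b>0$, then $D(y)$ is a disc for every $y\ne0$. A monotone operator on the plane is single-valued almost everywhere, so $D$ is not the sum of a Lipschitz and a monotone operator. The results of [9–13] therefore do not apply either.

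Now take $b=0$ and $\varphi=0$, and run any of Algorithms 3.1–3.3 of [5] with admissible parameters. In the notation of that paper,
$$z_n=(1-\delta\lambda_n\omega+\delta\lambda_n^2\omega^2)w_n,\qquad\lambda_n\ge\min\{\lambda_1,\mu\}.$$
The multiplier has real part at least $g:=1+\delta\min\{\lambda_1,\mu\}/\sqrt2>1$. Thus $|x_{n+1}|\ge g(1-\alpha_n)(|x_n|-\varepsilon_n)$. The products $G_n=\prod_{i<n}g(1-\alpha_i)$ grow geometrically. Consequently $|x_n|\to\infty$ whenever $|x_1|>\sum\varepsilon_n/G_n$. So the algorithms of [5] cannot themselves satisfy Theorem 3.1.

**Example 5.2.** The mapping $Sx=(1-\omega)x$ has a repelling fixed point at $0$ and Lipschitz constant $\ell=\sqrt{2+\sqrt2}$. By (3.3), its least constant $\kappa$ is $1+\sqrt2>1$. Since $(\kappa-1)(\ell-1)<1.2$, it satisfies (C3)(b).

## 6. CONCLUSIONS

Under Conditions (C1)–(C5), the viscosity solution of (EPFPP) can be approximated in norm without pseudomonotonicity and without knowing the problem constants. The admissible ranges are $2\rho\sqrt{c_1c_2}<1$ for the bifunction and $(\kappa-1)(\ell-1)<2$ for an $\ell$-Lipschitz mapping with $\ell>1$. For span methods in infinite dimensions, both ranges are sharp and the total cost is optimal up to logarithms. We have not determined whether the logarithmic factors can be removed, and we have not tested the algorithm numerically.
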